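# Worst-Case Thresholds for Monotone Circuits of Submodular Cover Constraints

Claude

*Autonomous unpublished manuscript*

## Abstract

Guillory and Bilmes showed that a monotone circuit of submodular cover constraints can be replaced by one such constraint. We determine how large its threshold must be in the worst case, when infeasible sets must fall short of the threshold by at least 1. For $n$ integer valued constraints with thresholds $\alpha_i\ge2$ the answer is $\prod_i\alpha_i$. For unit thresholds and $n$ divisible by 3 it is $3^{n/3}$. The main step shows that every nonnegative monotone set function on $n$ elements is within a factor $3^{n/3}$ of a monotone supermodular function. We also treat interactive conditions on $n$ questions, each asked at most once and each having $r\ge2$ responses. When $3\cdot2^{r-1}$ divides $n$, the worst-case threshold is $2^n\exp(-\theta n/2^r)$ with $0.5\le\theta\le0.654$. As an application, the largest submodular goal value of a Boolean function is $\Omega(1.465^n)$ and $O(1.733^n)$. The bases previously known were $1.442$ and $2$.

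## 1. Background

Suppose we are choosing a set $S\subseteq V$ of sensors for a building. There are $n$ requirements, such as observing every entrance or enough of the basement, and requirement $i$ is met when $F_i(S)\ge\alpha_i$. The owner accepts certain combinations of requirements, described by a circuit of AND and OR gates. We would like one objective that measures progress toward an acceptable combination, so that we can choose sensors greedily.

A set function $F$ is *submodular* if
$$F(A+e)-F(A)\ge F(B+e)-F(B)$$
whenever $A\subseteq B$ and $e\notin B$. It is enough to check the case $|B\setminus A|=1$. We call $F$ *supermodular* if $-F$ is submodular, *monotone* if it is non-decreasing, and *normalized* if it vanishes at $\emptyset$. For one constraint $F(S)\ge\alpha$ with $F$ integer valued, normalized, monotone and submodular, the greedy algorithm has approximation ratio $1+\ln\alpha$ (Wolsey, 1982).

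Guillory and Bilmes (2011, Lemma 5) reduce any monotone circuit of such constraints to a single constraint $\bar F(S)\ge\bar\alpha$. Thresholds add at AND gates and multiply at OR gates. If every $\alpha_i$ equals $\alpha$, an AND of $c_1$ clauses of width at most $c_2$ gets threshold at most $c_1\alpha^{c_2}$. With $n$ constraints this bound can be $(\alpha+1)^{n-o(n)}$. Their OR construction was later used for Boolean function evaluation (Deshpande et al., 2014) and for value of information problems (Chen et al., 2015).

Exponential thresholds are known to be unavoidable. Boros et al. (2003) bound the threshold from below using the numbers of minimal feasible and maximal infeasible sets. Deshpande et al. (2014) and Bach et al. (2018) give exponential lower bounds for read-once formulas, which reach $3^{n/3}$ for unit thresholds. The upper bound from counting clauses is $\binom n{\lfloor n/2\rfloor}$. We close this exponential gap, and then construct interactive conditions that need exponentially larger thresholds.

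## 2. Optimal Thresholds

We allow the reduction to use any objective, whether or not it is built gate by gate.

**Monotone Circuit Reduction**

**Given:**

- Integer valued, normalized, monotone submodular functions $F_1,\dots,F_n$ on a finite set $V$
- Positive integers $\alpha_1,\dots,\alpha_n$
- A monotone circuit over the constraints $F_i(S)\ge\alpha_i$, whose accepted sets we call *feasible*

**Goal:** With $\bar\alpha$ as small as possible, find a normalized, monotone submodular $\bar F$ such that $\bar F(S)=\bar\alpha$ for feasible $S$ and $\bar F(S)\le\bar\alpha-1$ for all other $S$.

Unless we say otherwise, $\bar F$ may be real valued. The gap of 1 is all that the greedy ratio $1+\ln\bar\alpha$ requires, since the shortfall decays geometrically and the algorithm has finished once it is below 1.

We work with the *residual* $g=\bar\alpha-\bar F$. A residual is a non-increasing supermodular function that is 0 on feasible sets and at least 1 elsewhere. Its threshold is $g(\emptyset)$.

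In the interactive version there is a set $Q$ of $n$ questions and a set $R$ of $r$ responses, and each question is asked at most once. Call $S\subseteq Q\times R$ *consistent* if it has at most one response per question. A *condition* is a family of consistent sets, called feasible, that is closed under taking consistent supersets. Every monotone circuit of cover constraints on $Q\times R$ defines a condition. Following Deshpande et al. (2014), we define residuals only on consistent sets, and impose monotonicity and supermodularity only among those sets.

All of our lower bounds come from the following standard observation, which holds in both versions.

**Lemma 1.** *Let $g$ be a residual. If $X$ and $Y$ are disjoint and $S\cup X\cup Y$ is feasible, then*
$$g(S)\ge g(S\cup X)+g(S\cup Y).$$
*If $B$ is disjoint from $S$ and $S\cup B$ is feasible, then $g(S)\ge\sum_{e\in B}g(S\cup(B-e))$.*

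*Proof.* The first inequality is supermodularity together with $g(S\cup X\cup Y)=0$. For the second, take $X=\{e\}$ and $Y=B-e$, and apply induction to $S+e$ and $B-e$. □

Let $\tau(\alpha_1,\dots,\alpha_n)$ be the largest optimal threshold over all circuits and all functions $F_i$. Define
$$M\triangleq\max_{\mathcal P}\ \prod_{P\in\mathcal P}\ \sum_{i\in P}\alpha_i,$$
where $\mathcal P$ ranges over partitions of $[n]$. This is the largest threshold that the Guillory–Bilmes construction gives to an OR of disjoint ANDs. Our first theorem, proved in Section 4, says that no circuit is substantially worse.

**Theorem 1.** *For all positive integers $\alpha_1,\dots,\alpha_n$,*
$$M\le\tau(\alpha_1,\dots,\alpha_n)\le3^{1/3}M.$$
*If every $\alpha_i\ge2$, then $\tau=\prod_i\alpha_i$. If every $\alpha_i=1$, then $\tau\le3^{n/3}$, with equality when 3 divides $n$. For unit thresholds there is also an integer valued reduction with threshold at most $36\cdot3^{n/3}$.*

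Let $\tau_r(n)$ be the largest optimal threshold over all conditions on $n$ questions with $r$ responses. Giving each infeasible $S$ the value $2^{n-|S|}$ shows that $\tau_r(n)\le2^n$. Our second theorem, proved in Section 5, shows how much of this can be saved.

**Theorem 2.** *For $r\ge2$ and every $n$,*
$$\tau_r(n)\le2^n\,(1-2^{-r})^{n/2}.$$
*An integer valued residual exists with threshold at most 36 times this bound. If $3\cdot2^{r-1}$ divides $n$, then*
$$\tau_r(n)\ge2^n\,(3/8)^{n/(3\cdot2^{r-1})}.$$

For such $n$ we get $\tau_r(n)=2^n\exp(-\theta n/2^r)$ with $\frac12\le\theta\le\frac23\ln\frac83<0.654$. For yes/no questions the two bounds have bases $24^{1/6}\approx1.698$ and $\sqrt3\approx1.732$.

These theorems concern the existence of reductions. Our constructions use tables of size exponential in $n$. Since the greedy ratio is logarithmic in the threshold, they improve its worst-case value only by a constant factor.

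## 3. Application to Boolean Function Evaluation

For $f:\{0,1\}^n\to\{0,1\}$, regard the variables as questions, so that consistent sets are partial assignments. The *goal value* $\Gamma(f)$ is the least threshold of an integer valued residual for the condition that the value of $f$ is determined. The *1-goal value* $\Gamma^1(f)$ is defined in the same way for the condition that $f$ is forced to be 1.

**Corollary 1.** *Every Boolean function on $n$ variables has $\Gamma(f),\Gamma^1(f)\le36\cdot3^{n/2}$. Every monotone one has $\Gamma^1(f)\le36\cdot3^{n/3}$.*

*Proof.* The first claim is Theorem 2 with $r=2$. The second is trivial for constant $f$. Otherwise apply Theorem 1 to a monotone circuit for $f$, letting $F_i$ indicate that $x_i$ has been observed to be 1. □

The next example shows that $3^{1/3}$ is not the right base for general functions. Let $\psi=1.4655\ldots$ be the real root of $\psi^3=\psi^2+1$.

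**Theorem 3.** *For $n\ge3$, let $f(x)=1$ iff the string $x\in\{0,1\}^n$ contains $101$ in three consecutive positions. Then $\Gamma(f),\Gamma^1(f)\ge\psi^{n-4}$.*

*Proof.* Let $g$ be a residual for either condition, and write partial assignments as strings over $\{0,1,*\}$. Let $u$ be a possibly empty concatenation of blocks $1$ and $001$, with $m=n-|u|\ge2$. We show by induction on $m$ that $g(u\,{*}^m)\ge\psi^{m-4}$. The theorem is the case of empty $u$.

The string $u1^m$ avoids $101$. Some other completion of $u$ contains $101$, because either $u$ ends in 1 or $m=n\ge3$. Hence $g(u\,{*}^m)\ge1$, which settles $m\le4$.

For $m\ge5$, the assignment $u\,101\,{*}^{m-3}$ is feasible. Lemma 1 and monotonicity give
$$
\begin{aligned}
g(u\,{*}^m)&\ge g(u\,1\,{*}^{m-1})+g(u\,{*}\,01\,{*}^{m-3})\\
&\ge g(u\,1\,{*}^{m-1})+g(u\,001\,{*}^{m-3})\\
&\ge\psi^{m-5}+\psi^{m-7}=\psi^{m-4}. \qquad\square
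\end{aligned}
$$

Bach et al. (2018) proved $\Gamma(f)\le2^n-1$ and left open how closely this bound can be approached. Their largest example is a read-once formula with goal value $\frac n3\,3^{n/3}$, and we know of no later improvement to either bound. Corollary 1 and Theorem 3 improve both by exponential factors. They also show that the 3-DNF above has exponentially larger 1-goal value than any monotone function. We do not determine the exact base for general functions, which lies between $\psi$ and $\sqrt3$.

## 4. Construction and Analysis

We would like to take the largest supermodular function under a given ceiling. There may be none, because a maximum of supermodular functions need not be supermodular. We therefore give each coordinate extra states and impose inequalities on one coordinate at a time. These inequalities are preserved by maxima, and we show that the largest solution is supermodular on the original states.

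To get from one coordinate to two, we compare two different elements with two copies of the same element. This idea comes from the symmetrization of Zykov (1949). It also underlies the $3^{n/3}$ bound on maximal cliques (Moon & Moser, 1965) and bounds on fractional clique decompositions (Balogh et al., 2024). The largest solution is a discrete analogue of the separately convex envelopes studied by Aumann and Hart (1986).

Fix a finite set $\Sigma$ of states. A *rule* for $p:\Sigma\to\mathbb R_{\ge0}$ is an inequality bounding one value of $p$ from above by a nonnegative combination of other values. Given a list of rules, call a nonnegative function on $\Sigma^n$ *admissible* if it obeys the rules in each coordinate when the other coordinates are fixed. The *envelope* $E$ of a ceiling $K:\Sigma^n\to\mathbb R_{\ge0}$ is the pointwise supremum of all admissible functions that are at most $K$.

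When two coordinates are singled out, we write points as $(a,b,y)$, where $y$ holds the remaining coordinates.

**Lemma 2.** *The envelope $E$ is admissible. Suppose each $L(a,b,y)$ is a nonnegative combination of values $E(a',b',y)$, with coefficients independent of $y$. If $L$ obeys the rules in $a$ and in $b$, and $L\le K$, then $L\le E$. The same holds with only one coordinate singled out.*

*Proof.* Write a rule for an admissible function below $K$, and replace its right side by the corresponding values of $E$. Taking the supremum of the left side gives the rule for $E$. Next, $L$ inherits the rules in each coordinate of $y$ from $E$. So $L$ is admissible and is one of the functions in the supremum. □

Fix $\beta\in[3^{1/3},3/2]$ and define weights
$$w(0)=1,\qquad w(1)=\beta,\qquad w(2)=3/\beta,\qquad w(a)=a\ \text{ for }a\ge5/2.$$

**Lemma 3.** *Let $\phi:2^{[n]}\to\mathbb R_{\ge0}$ be monotone and let $\alpha_1,\dots,\alpha_n$ be positive integers. There is a supermodular $h$ such that for all $U\subseteq[n]$,*
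$$\phi(U)\prod_{i\in U}\alpha_i\ \le\ h(U)\ \le\ \phi(U)\prod_{i\in U}w(\alpha_i),$$
*and $h(U+i)\ge\frac75h(U)$ for all $i\notin U$. In particular $h$ is monotone.*

Taking $\alpha_i=1$ and $\beta=3^{1/3}$ gives $\phi(U)\le h(U)\le3^{|U|/3}\phi(U)$, the approximation stated in the abstract.

*Proof.* Put $s=5/2$ and $\Sigma=\{0,1,2,s\}$. Use the rules
$$2p(1)\le p(0)+p(2),\qquad 5p(2)\le p(0)+4p(s).\tag{1}$$
Affine functions obey both with equality. Together the rules imply
$$p(a)\le\frac as\,p(s)+\Big(1-\frac as\Big)p(0)\qquad\text{for }a\in\Sigma.\tag{2}$$
Let $E$ be the envelope of
$$K(x)\triangleq\phi(\operatorname{supp}x)\prod_iw(x_i).$$
Let $x^U_i=\min(\alpha_i,s)$ for $i\in U$ and $x_i^U=0$ otherwise. Put $\lambda_i=\alpha_i/\min(\alpha_i,s)\ge1$ and define
$$h(U)\triangleq E(x^U)\prod_{i\in U}\lambda_i.$$

*Bounds.* The upper bound on $h$ follows from $E\le K$. For fixed $U$, the function $x\mapsto\phi(U)\prod_{i\in U}x_i$ is admissible. It is at most $K$, because it vanishes unless $U\subseteq\operatorname{supp}x$ and because $w(a)\ge\max(1,a)$. This gives the lower bound.

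The function $w$ obeys (1), since $2\beta\le1+3/\beta$ and $15/\beta\le11$. Also $w(a)E(0,y)\le K(a,y)$. Lemma 2 gives $E(a,y)\ge w(a)E(0,y)$, and therefore $h(U+i)\ge\frac75h(U)$.

*A comparison function.* Single out coordinates $i$ and $j$, and suppress $y$. Write
$$\gamma=E(0,0),\qquad\mu=E(s,0)/s,\qquad\nu=E(0,s)/s.$$
Define $L(a,b)=a\mu+b\nu$, with four exceptions:
$$L(0,0)=\gamma,\qquad L(1,0)=\mu+\tfrac25\gamma,\qquad L(0,1)=\nu+\tfrac25\gamma,$$
$$L(1,1)=\tfrac12\big(E(2,0)+E(0,2)\big).$$

We check the rules in $a$; those in $b$ are symmetric. The second rule holds because $L(0,b)\ge b\nu$ and there are no exceptions with $a\ge2$. The first rule is an equality for $b\ge2$. For $b=0$ it reads $2\mu+\frac45\gamma\le\gamma+2\mu$. For $b=1$, applying (2) to $E$ gives
$$2L(1,1)\le2\mu+2\nu+\tfrac25\gamma=L(0,1)+L(2,1).$$

Next we check $L\le K$. Each point at which $E$ is evaluated in $L(a,b)$ has support contained in that of $(a,b,y)$. Since $E\le K$ and $\phi$ is monotone, it suffices to replace each $E(a',b')$ by $w(a')w(b')$ and compare the result with $w(a)w(b)$. Up to symmetry the cases are as follows.

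| $(a,b)$ | Bound from $L$ | $w(a)w(b)$ |
|---|---|---|
| $(0,0)$ | $1$ | $1$ |
| $(1,0)$ | $7/5$ | $\beta$ |
| $(2,0)$ | $2$ | $3/\beta$ |
| $(s,0)$ | $5/2$ | $5/2$ |
| $(1,1)$ | $3/\beta$ | $\beta^2$ |
| $(1,2)$ | $3$ | $3$ |
| $(1,s)$ | $7/2$ | $5\beta/2$ |
| $(2,2)$ | $4$ | $9/\beta^2$ |
| $(2,s)$ | $9/2$ | $15/(2\beta)$ |
| $(s,s)$ | $5$ | $25/4$ |

In every row the middle entry is at most the last, because $7/5<3^{1/3}\le\beta\le3/2$. Lemma 2 now gives $E\ge L$.

*Supermodularity.* Take $U$ with $i,j\notin U$, and let $y$ agree with $x^U$. Put $a=\min(\alpha_i,s)$ and $b=\min(\alpha_j,s)$. After cancelling $\prod_{k\in U}\lambda_k$, the inequality $h(U+i+j)+h(U)\ge h(U+i)+h(U+j)$ becomes
$$\lambda_i\lambda_jE(a,b)+\gamma\ge\lambda_iE(a,0)+\lambda_jE(0,b).\tag{3}$$
If $a=b=1$, then $\lambda_i=\lambda_j=1$ and
$$E(1,1)+\gamma\ge\frac{E(2,0)+\gamma}2+\frac{E(0,2)+\gamma}2\ge E(1,0)+E(0,1).$$
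Otherwise $a+b\ge3$, and the left side of (3) is at least $\lambda_ia\mu+\lambda_jb\nu+\gamma$. We have $\lambda_i>1$ only when $a=s$, and likewise for $j$. So by (2) the right side is at most
$$\lambda_ia\mu+\lambda_jb\nu+\Big(2-\frac{a+b}s\Big)\gamma.$$
The coefficient of $\gamma$ here is at most $4/5$, which proves (3). □

We now pass from a function on $2^{[n]}$ to a function on $2^V$. The next lemma extends Lemma 2 of Guillory and Bilmes (2011), which corresponds to the product of two variables. It follows the usual composition rules for continuous submodular functions (Bian et al., 2020).

**Lemma 4.** *Let $h$ be monotone and supermodular on $2^{[n]}$, with multilinear extension*
$$H(z)\triangleq\sum_{U\subseteq[n]}h(U)\prod_{i\in U}z_i\prod_{i\notin U}(1-z_i).$$
*If $z_1,\dots,z_n:2^V\to[0,1]$ are non-increasing and supermodular, then so is $S\mapsto H(z(S))$.*

*Proof.* All first and second partial derivatives of $H$ are nonnegative on $[0,1]^n$. In particular the composition is non-increasing. For $A\subseteq B$ and $e\notin B$, put $d=z(A)-z(A+e)$ and $d'=z(B)-z(B+e)$. Then $d\ge d'\ge0$ and $z(A)\ge z(B)$, so
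$$
\begin{aligned}
H(z(A))-H(z(A)-d)&\ge H(z(A))-H(z(A)-d')\\
&\ge H(z(B))-H(z(B)-d').
\end{aligned}
$$
The first step uses that $H$ is non-decreasing, and the second that its gradient is. □

The factor $7/5$ in Lemma 3 lets us round to integers at constant cost.

**Lemma 5.** *In either version of the problem, let $g$ be a residual with $g(S)\ge\frac75g(S+e)$ for every one-element extension $S+e$ of $S$. Then $\lfloor36(g-\ln(1+g))\rfloor$ is also a residual.*

*Proof.* The function $\Phi(t)=36(t-\ln(1+t))$ is increasing, with $\Phi(0)=0$ and $\Phi(1)>1$. So only supermodularity needs proof. Let $D,A,B,C$ be the values of $g$ at $S$, $S+e$, $S+e'$, $S+e+e'$. If $A$ or $B$ is 0, then $C=0$ and monotonicity suffices.

Otherwise put $p=(A-C)/(1+C)$ and $q=(B-C)/(1+C)$. Both are at least 1 if $C=0$, and both are at least $1/5$ if $C\ge1$. Since $D\ge A+B-C$,
$$\Phi(D)+\Phi(C)-\Phi(A)-\Phi(B)\ge36\ln\Big(1+\frac{pq}{1+p+q}\Big)\ge36\ln\frac{36}{35}\ge1.$$
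Taking floors lowers the left side by less than 2 and makes it an integer, so it stays nonnegative. □

*Proof of Theorem 1.* For the lower bound, take disjoint sets $V_i$ of size $\alpha_i$, let $V$ be their union, and let $F_i(S)=|S\cap V_i|$. Given a partition $P_1,\dots,P_k$ of $[n]$, use the OR over $j$ of the AND of the constraints in $P_j$. A set is feasible iff it contains some block $B_j=\bigcup_{i\in P_j}V_i$. Applying Lemma 1 to each block in turn gives
$$g(\emptyset)\ge\sum_{e_1\in B_1,\dots,e_k\in B_k}g(V\setminus\{e_1,\dots,e_k\})\ge\prod_j|B_j|.$$
Thus $\tau\ge M$. This direction is essentially the read-once bound of Deshpande et al. (2014) and Bach et al. (2018).

For the upper bound, let $\phi(U)=1$ if the circuit rejects when exactly the constraints in $U$ are violated, and let $\phi(U)=0$ otherwise. Take $h$ from Lemma 3 and define
$$z_i(S)=1-\frac{\min(F_i(S),\alpha_i)}{\alpha_i},\qquad g(S)=H(z(S)).$$
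By Lemma 4, $g$ is non-increasing and supermodular. Let $U$ be the support of $z(S)$. If $S$ is feasible, then $h$ vanishes on all subsets of $U$, so $g(S)=0$. Otherwise
$$g(S)\ge h(U)\prod_{i\in U}z_i(S)\ge\prod_{i\in U}\alpha_iz_i(S)\ge1,$$
because each factor in the last product is a positive integer. So $g$ is a residual, and its threshold is
$$h([n])\le W\triangleq\prod_iw(\alpha_i).$$

It remains to choose $\beta$. Let $n_1$ and $n_2$ count the thresholds equal to 1 and to 2.

If $n_1\le n_2$, take $\beta=3/2$. Pair each 1 with a 2 and leave all other indices as singletons. This partition has value $W$, so $\tau=M=W$. When $n_1=0$ the value is $\prod_i\alpha_i$.

If $n_1>n_2$, take $\beta=3^{1/3}$. Pair each 2 with a 1, group the remaining 1s into triples and at most one smaller group, and leave larger thresholds as singletons. Every group except the smaller one contributes equally to $W$ and to the value of the partition. That group loses a factor of $3^{1/3}$ or $3^{2/3}/2$. Hence $W\le3^{1/3}M$, and $\tau=M=W$ when 3 divides $n_1-n_2$.

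For unit thresholds, $W=3^{n/3}$ and $z(S)\in\{0,1\}^n$. To obtain an integer valued reduction, round $h$ by applying Lemma 5 to $X\mapsto h([n]\setminus X)$, and then apply Lemma 4. □

## 5. Questions with Several Responses

In the extremal circuit of Theorem 1, each use of Lemma 1 leaves an element that can no longer be added without making the set feasible. With several responses, ruling out one response leaves the question available for later use. This leads to larger thresholds.

### 5.1. Lower Bound

Fix $k\ge1$. We construct a condition $\mathcal C_r$ on $n_r=3k\cdot2^{r-1}$ questions with responses $1,\dots,r$.

For $\mathcal C_1$, divide the questions into $k$ triples and require that some triple be fully answered. For $r\ge2$, replace each question of $\mathcal C_{r-1}$ by a pair of questions. A consistent set is feasible for $\mathcal C_r$ if either of the following holds.

- Both questions of some pair have response $r$.
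- One can select from each pair at most one answered question, with response less than $r$, so that the selected responses are feasible for $\mathcal C_{r-1}$.

Both alternatives are preserved under consistent supersets.

**Lemma 6.** *Every residual for $\mathcal C_r$ has threshold at least $2^{n_r-3k}\,3^k$.*

*Proof.* The case $r=1$ is the lower bound in Theorem 1. For $r\ge2$, apply Lemma 1 to each pair in turn, with $X$ and $Y$ assigning response $r$ to its first and second question. We obtain $g(\emptyset)\ge\sum_Sg(S)$. The sum is over the $2^{n_{r-1}}$ sets that assign $r$ to exactly one question of each pair and leave the other unasked.

Fix such an $S$ and extend it using only responses less than $r$. The extension is feasible iff the added responses are feasible for $\mathcal C_{r-1}$. So $g$ restricts to a residual for $\mathcal C_{r-1}$, and by induction $g(S)\ge2^{n_{r-1}-3k}3^k$. Summing over $S$ and using $n_r=2n_{r-1}$ completes the proof. □

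Since $2^{n_r-3k}3^k=2^{n_r}(3/8)^k$, this is the lower bound in Theorem 2.

### 5.2. Upper Bound

Let $r\ge2$, $\epsilon=2^{2-r}$ and $\beta=\sqrt{4-\epsilon}$. Then $\sqrt3\le\beta<2$ and $\epsilon=(2-\beta)(2+\beta)$. Define
$$w_0=2\beta,\qquad w_k=4-2^{k-1}\epsilon\quad(1\le k\le r-1),\qquad w_r=2+\epsilon/10.$$
This sequence decreases and stays above 2, with $w_1=\beta^2$ and $w_{r-1}=3$. For $1\le k\le r-2$ we have $w_{k+1}=2w_k-4$. For $k=r-1$ the same formula holds with $\epsilon/10$ added on the right.

**Lemma 7.** *For $0\le k\le r-1$,*

*(a) $w_{k+1}+2w_l\le w_kw_l$ whenever $1\le l\le r$, and*

*(b) $2w_{k+1}+2w_{l+1}\le w_kw_l$ whenever $0\le l\le r-1$.*

*Proof.* For (a) it suffices to show $w_{k+1}\le(w_k-2)w_r$. This follows from $w_r\ge2$ when $1\le k\le r-2$, and it is an equality when $k=r-1$. For $k=0$,
$$(w_0-2)w_r-w_1=(2-\beta)\Big(\frac{(\beta-1)(2+\beta)}5-(2-\beta)\Big).$$
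The second factor increases with $\beta$ and is positive at $\sqrt3$.

Part (b) is an equality when $k=l=0$. When $k=0<l$ it reads $\beta^2+w_{l+1}\le\beta w_l$. For $l\le r-2$ this is equivalent to $w_l\le2+\beta$, which holds because $w_l\le\beta^2\le2+\beta$. For $l=r-1$ it is equivalent to $3\le\frac9{10}(2+\beta)$, which also holds. The case $l=0<k$ is symmetric.

For $k,l\ge1$ use the identity
$$w_kw_l=2(2w_k-4)+2(2w_l-4)+(4-w_k)(4-w_l).$$
If neither index is $r-1$, the left side of (b) is the sum of the first two terms. Otherwise it exceeds that sum by at most $2\epsilon/5$, while the last term is at least $\epsilon$. □

*Proof of the upper bound in Theorem 2.* The states are the responses $\sigma\in R$ and, separately, the subsets $T\subseteq R$. Subset states stand for an unasked question. Put $w(\sigma)=1$ and $w(T)=w_{|T|}$, and use the rules
$$p(T)\le p(\sigma)+p(T+\sigma)\qquad\text{for }\sigma\notin T.\tag{4}$$
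For a vector $x$ of states, let $S(x)$ consist of the pairs $(i,x_i)$ for which $x_i$ is a response. Let $E$ be the envelope of
$$K(x)\triangleq I\big(S(x)\text{ is infeasible}\big)\prod_iw(x_i),$$
where $I$ is the indicator function. For consistent $S$, let $x^S$ record the responses in $S$ and put the state $\emptyset$ at each unasked question. Define
$$g(S)\triangleq2^{-(n-|S|)}E(x^S).$$
Then $g$ vanishes on feasible sets, and
$$g(\emptyset)\le\beta^n=2^n(1-2^{-r})^{n/2}.$$

*Gap and monotonicity.* Let $t$ be 0 on responses and 1 on subsets. For $\rho\in R$ define
$$v_\rho(\sigma)=I(\sigma=\rho),\qquad v_\rho(T)=1+I(\rho\notin T).$$
These functions obey (4) with equality. Each of $v_\rho$, $2t$ and $v_\rho+t$ is at most $w$. For the last of these, note that $\rho\notin T$ implies $w(T)\ge3$.

For infeasible $S$, consider the admissible function
$$x\mapsto\prod_{(i,\rho)\in S}v_\rho(x_i)\prod_{i\text{ unasked in }S}2t(x_i).$$
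It is nonzero only when $S(x)\subseteq S$, so it is at most $K$. Evaluating it at $x^S$ gives $g(S)\ge1$.

Similarly, $(v_\rho+t)(a)\,E(\rho,y)\le K(a,y)$, because the first factor is nonzero only when $S(a,y)\subseteq S(\rho,y)$. Lemma 2 gives $E(\emptyset,y)\ge3E(\rho,y)$. Hence $g(S)\ge\frac32g(S+e)$ for every one-element extension.

*A comparison function.* Fix two questions, with responses $\rho$ and $\rho'$ respectively, and suppress the other coordinates. Define
$$u(\rho)=0,\qquad u(\sigma)=E(\sigma,\rho')\ \text{ for }\sigma\ne\rho,\qquad u(T)=E(T+\rho,\rho').$$
Then $u$ obeys (4): the rule is an equality for $\sigma=\rho$, and it is a rule for $E$ otherwise. Define $u'$ symmetrically from the values $E(\rho,\cdot)$, with $\rho'$ in the role of $\rho$. The function
$$L(a,b)\triangleq u(a)\,v_{\rho'}(b)+v_\rho(a)\,u'(b)$$
therefore obeys the rules in both coordinates.

We check $L\le K$. If $v_{\rho'}(b)\ne0$, then $b$ is $\rho'$ or a subset. So the point at which $u(a)$ evaluates $E$ records every response recorded by $(a,b,y)$. The same holds for the second term. Thus $L$ vanishes whenever $S(a,b,y)$ is feasible.

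For the other points, bound each $E(a',b')$ using $w(a')w(b')$ and cancel the weights of $y$. This replaces $u$ by the function $\bar u$ in the following table, and $u'$ by the symmetric function $\bar u'$.

| State | $\bar u$ | $v_\rho$ | $w$ |
|---|---|---|---|
| $\rho$ | $0$ | $1$ | $1$ |
| $\sigma\ne\rho$ | $1$ | $0$ | $1$ |
| $T$ of size $k$ with $\rho\in T$ | $w_k$ | $1$ | $w_k$ |
| $T$ of size $k$ with $\rho\notin T$ | $w_{k+1}$ | $2$ | $w_k$ |

We need
$$\bar u(a)\,v_{\rho'}(b)+v_\rho(a)\,\bar u'(b)\le w(a)w(b).$$
If either state is a response, this holds because both middle columns are at most $w$. For two states from the third row it reads $w_k+w_l\le w_kw_l$, which holds because both weights exceed 2. One state from each of the last two rows gives Lemma 7(a), and two states from the last row give Lemma 7(b). So $E\ge L$ by Lemma 2.

*Supermodularity.* Evaluating at $(\emptyset,\emptyset)$ and then applying (4), we get
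$$
\begin{aligned}
E(\emptyset,\emptyset)&\ge2E(\{\rho\},\rho')+2E(\rho,\{\rho'\})\\
&\ge2E(\emptyset,\rho')+2E(\rho,\emptyset)-4E(\rho,\rho').
\end{aligned}
$$
Let $S$ leave both questions unasked, let the other coordinates agree with $x^S$, and let $e$ and $e'$ be the two question-response pairs. Dividing by $2^{n-|S|}$ gives
$$g(S)\ge g(S+e)+g(S+e')-g(S+e+e').$$
So $g$ is a residual. Since $3/2\ge7/5$, Lemma 5 supplies the integer valued version. □
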